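\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\newcommand{\off}{\mathrm{off}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lmax}{\bar\lambda(P)}
\newcommand{\lmin}{\underline\lambda(P)}

\title{A short stability proof for outlier-resilient data-driven\\
moving horizon estimation of linear discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the error bound of Yao, Huang, Li, and Yin
for data-driven moving horizon estimation with a truncated-quadratic loss.
The setting is theirs: a controllable and detectable linear system,
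persistently exciting offline data with bounded noise, a bounded online
trajectory, a suitably tuned estimator with a sufficiently accurate prior,
and online outliers of any size. We control all residuals by one upper bound
on the optimal cost. We then follow a scalar quantity that does not increase
at a regular measurement and grows by at most a fixed factor at any other
measurement, so the positions of the outliers never enter the argument. Two
of the three resulting gains are independent of the horizon. With at most
$n_o$ outliers per horizon and a contraction condition, uniform boundedness
of the error follows, with the exponent $3n_o$ reduced to $2n_o$.
\end{abstract}

\section{Introduction}

Moving horizon estimation (MHE) reconstructs the state of a constrained system
by fitting a trajectory to a window of recent measurements~\cite{rao}. For a
linear system with unknown matrices, Wolff, Lopez, and M\"uller~\cite{wolff}
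showed that the fit can be made directly from recorded data, by means of
Willems' fundamental lemma~\cite{willems}.

A least-squares fit is vulnerable to outliers, and two kinds of remedy have
been studied. One removes suspect measurements from the
window~\cite{alessandri}. The other changes the loss so that large residuals
count for less; see~\cite{cao,deniz} for MHE and~\cite{kircher} for batch
estimation. The online outlier-resilient data-driven MHE (OORD-MHE) of Yao,
Huang, Li, and Yin~\cite{yao} is of the second kind: it truncates the quadratic
loss of~\cite{wolff}. The main theorem of~\cite{yao} bounds the error at the
end of a horizon independently of the size of the outliers, and a corollary
turns this into a bound for all times.

The difficulty lies in the exceptional instants, at which an outlier occurs or
the fitted residual is large. The cost says nothing about the output error at
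these instants. The proof in~\cite{yao}, which is the only one we know, lists
them in order and bounds each of their output errors in terms of all earlier
ones. It shows that the resulting recursion is largest when the exceptional
instants come last, and solves that case in closed form. An auxiliary
functional and Jensen's inequality then relate the remaining terms to the cost.

In this paper, two observations replace those steps. First, a single number
$R_k$, whose square bounds the cost of the true trajectory, controls the prior
error, the regular noise, and the regular residuals at once. These terms need
not be carried separately through the dynamics. Second, the right-hand side of
the detectability inequality obeys a first-order recursion. After a rescaling,
its maximum with a fixed multiple of $R_k$ can increase only at an exceptional
instant, and then only by a fixed factor. We obtain the following.
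\begin{enumerate}
\item The main theorem of~\cite{yao} is proved under its original hypotheses.
The only outside result used is the rank statement of~\cite{willems}.
\item The gains have one-line formulas, and those of the prior error and of
the online noise do not depend on the horizon.
\item The uniform bound of~\cite{yao}, which needs a contraction condition and
a small initial error, holds with $2n_o$ in place of $3n_o$, where $n_o$ bounds
the number of outliers per horizon.
\end{enumerate}

Several ingredients come from earlier work. The comparison with the true
trajectory is taken from~\cite{wolff,yao}. The exceptional set, the idea of
counting large residuals by their cost, and the induction over time are due
to~\cite{yao}. Our scalar recursion is a norm estimator in the sense
of~\cite{sontag}, and Lyapunov functions of a related kind are used for MHE
in~\cite{schiller}. Allowing such a function to grow by a bounded factor while
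measurements are unavailable is a standard device in networked
control~\cite{zhang,depersis}. Our contribution is to reduce the theorem
of~\cite{yao} to this device.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:mhe} recalls
the estimator and states the results. Section~\ref{sec:case} examines the
exponent $2n_o$ on a scalar system, and Section~\ref{sec:conclusion} concludes.
The appendices contain the proofs.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\subsection{Notation}

We write $\Z_{[i,j]}$ for the integers from $i$ to $j$, and $|\Gamma|$ for the
size of a finite set. The symbol $\|\cdot\|$ stands for the Euclidean norm and
the induced matrix norm, and $M^\dagger$ for the pseudoinverse. For $P\succ0$,
the extreme eigenvalues are $\lmin\le\lmax$, and $\|x\|_P^2=x^\top Px$. The
vectors $x_i,\dots,x_j$ are stacked into the column $x_{[i,j]}$. The Hankel
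matrix $H_T(x_{[0,N-1]})$ has the columns $x_{[i,i+T-1]}$, $i\in\Z_{[0,N-T]}$.

\subsection{Linear system and its behavioral representation}

The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with state dimension $n_x$. An input $u_{[0,N-1]}$ is \emph{persistently
exciting} (PE) of order $T$ when $H_T(u_{[0,N-1]})$ has full row rank. It is
then PE of every lower order as well.

\begin{lem}[{\cite[Corollary~2]{willems}}]\label{lem:rank}
Let $(A,B)$ be controllable. If the input of a trajectory
$(u_{[0,N-1]},x_{[0,N-1]})$ of~\eqref{eq:sys} is PE of order $T+n_x$, then
$\left[\begin{smallmatrix}H_T(u_{[0,N-1]})\\ H_1(x_{[0,N-T]})\end{smallmatrix}\right]$
has full row rank.
\end{lem}

\subsection{Problem formulation}

\textbf{Offline phase:} One trajectory $(u^\off,x^\off,y^\off)$
of~\eqref{eq:sys} is recorded. The input $u^\off_{[0,N-1]}$ is known exactly.
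The records $\tilde x^\off_{[0,N]}$ and $\tilde y^\off_{[0,N-1]}$ satisfy
$\|\tilde x^\off_i-x^\off_i\|\le\bar\epsilon^\off$ and
$\|\tilde y^\off_i-y^\off_i\|\le\bar\epsilon^\off$. We set
$\bar H_\epsilon=\sqrt N\,\bar\epsilon^\off$.

\medskip\noindent
\textbf{Online phase:} The input $u_k$ is known, and the measurement is
\[
\tilde y_k=y_k+w_k,\qquad w_k=\epsilon_k+o_k.
\]
The noise satisfies $\|\epsilon_k\|\le\bar\epsilon$ with $\bar\epsilon>0$. No
bound is placed on the outlier $o_k$.

\begin{prob}
Bound the error of the estimator of~\cite{yao} in terms of the number of
outliers, without reference to their size.
\end{prob}

\section{Online outlier-resilient data-driven MHE}\label{sec:mhe}

\subsection{Formulation of the estimator}

Fix a horizon $L\ge1$ and an initial prior $\bar x_0$. At time $k\ge1$, let
$T=\min\{L,k\}$ and $l_k=k-T$. The OORD-MHE of~\cite{yao} minimizes
\begin{equation}\label{eq:cost}
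J_k=\rho^T\|\hat x_{l_k}-\bar x_{l_k}\|_P^2
+\mu_x\sum_{j=l_k}^{k}\|\sigma^x_j\|^2
+\mu_g\bar H_\epsilon^2\|g\|^2
+\sum_{j=l_k}^{k-1}\min\{\|\sigma^y_j\|^2,\bar l\}
\end{equation}
over $(g,\hat x,\sigma^x,\sigma^y)$, subject to $\|g\|\le\bar g$, to
$\hat x_j\in\mathbb X$ for $j\in\Z_{[l_k,k]}$, and to
\begin{equation}\label{eq:hankel}
\begin{bmatrix}
H_T(u^\off_{[0,N-1]})\\ H_T(\tilde y^\off_{[0,N-1]})\\ H_{T+1}(\tilde x^\off_{[0,N]})
\end{bmatrix}g=
\begin{bmatrix}
u_{[l_k,k-1]}\\ \tilde y_{[l_k,k-1]}-\sigma^y_{[l_k,k-1]}\\
\hat x_{[l_k,k]}+\sigma^x_{[l_k,k]}
\end{bmatrix}.
\end{equation}
Here $P\succ0$, $0<\rho<1$, and $\mu_x,\mu_g,\bar g,\bar l>0$ are parameters,
and $\mathbb X$ is the state constraint set. The dependence of the decision
variables on $k$ is suppressed. As in~\cite{yao}, we suppose that a global
minimizer is returned, and we mark it with a star. The estimate is
$\bar x_k=\hat x^*_k$, and it later serves as a prior.

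\subsection{Stability analysis}

The five assumptions below are those of~\cite{yao}.

\begin{assum}\label{as:ctrl}
The pair $(A,B)$ is controllable.
\end{assum}

\begin{assum}\label{as:det}
For some $p_0\ge1$, $p_1\ge0$, and $\eta\in(0,1)$, every solution of
$e_{j+1}=Ae_j$ satisfies
\begin{equation}\label{eq:uoss}
\|e_j\|\le p_0\eta^j\|e_0\|+p_1\sum_{i=0}^{j-1}\eta^{j-i-1}\|Ce_i\|,
\qquad j\ge0.
\end{equation}
\end{assum}

This is the detectability condition called e-UOSS in~\cite{wolff,yao}, written
for the difference $e$ of two trajectories with a common input.

\begin{assum}\label{as:pe}
The input $u^\off_{[0,N-1]}$ is PE of order $L+n_x+1$.
\end{assum}

\begin{assum}\label{as:bdd}
At all times, $x_k\in\mathbb X$, $\|x_k\|\le x_{\max}$, and $\|u_k\|\le u_{\max}$.
\end{assum}

\begin{assum}\label{as:out}
For every $k\ge1$, the set
$\Gamma^o_k=\{j\in\Z_{[l_k,k-1]}:\|w_j\|>\bar\epsilon\}$ has at most $n_o$
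elements.
\end{assum}

The estimator is tuned as in~\cite{yao}. For a chosen $\bar s\ge0$, define
\[
M_j=\begin{bmatrix}H_j(u^\off_{[0,N-1]})\\ H_1(x^\off_{[0,N-j]})\end{bmatrix},
\qquad
G(L)=\max_{j\in\Z_{[1,L]}}\|M_j^\dagger\|\sqrt{ju_{\max}^2+x_{\max}^2},
\]
\[
z=\bar H_\epsilon\bar g,\qquad d_L=\mu_x(L+1)+\mu_g+2L,\qquad
b=\lmax\rho^L\bar s^2+d_Lz^2,\qquad a=b+(2L+1)\bar\epsilon^2.
\]
We require
\begin{equation}\label{eq:tune}
\eta^2<\rho<1,\qquad \bar g\ge G(L),\qquad a\le\bar l\le a+\bar\epsilon^2.
\end{equation}
The first condition is weaker than the condition $\eta<\rho<1$ of~\cite{yao}.
The exceptional and the regular instants of the window are collected in
\[
\Gamma_{k,a}=\Gamma_k^o\cup\Gamma^*_{k,a},\qquad
\bar\Gamma_{k,a}=\Z_{[l_k,k-1]}\setminus\Gamma_{k,a},
\]
where $\Gamma^*_{k,a}=\{j\in\Z_{[l_k,k-1]}:\|\sigma^{y,*}_j\|^2\ge a\}$.

We first show that each output about which nothing is known costs one factor
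$\kappa$, where
\[
\kappa=\max\Big\{1,\frac{\eta+p_1\|C\|}{\sqrt\rho}\Big\},\qquad
p=\max\Big\{p_0,\frac{p_1}{1-\eta/\sqrt\rho}\Big\}.
\]

\begin{prop}\label{prop:gap}
Let Assumption~\ref{as:det} hold with $\eta^2<\rho<1$, and let $e_{j+1}=Ae_j$.
Suppose that $\sqrt\rho^{\,T}\|e_0\|\le r$, and that $\|Ce_j\|\le r$ for all but
at most $m$ indices $j\in\Z_{[0,T-1]}$. Then $\|e_T\|\le p\kappa^m r$.
\end{prop}

Appendix~\ref{app:prop} contains the proof. We apply the proposition with
$r=\nu R_k$, where $R_k\ge0$ and $\nu$ are given by
\begin{equation}\label{eq:R}
R_k^2=\lmax\rho^T\|x_{l_k}-\bar x_{l_k}\|^2+d_Lz^2
+\sum_{j=l_k}^{k-1}\min\{2\|w_j\|^2,\bar l\},
\qquad
\nu=2+\frac1{\sqrt{\mu_x}}+\frac2{\sqrt{\lmin}}.
\end{equation}
Put $c=(p+1)\nu$. None of $\kappa$, $p$, $\nu$, and $c$ depends on the horizon,
the data, or the tuning parameters $\bar g$, $\bar s$, and $\bar l$.

\begin{thm}\label{thm:main}
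Let Assumptions~\ref{as:ctrl}--\ref{as:bdd} and~\eqref{eq:tune} hold. Fix
$k\ge1$ and write $m=|\Gamma_{k,a}|$. Then
\begin{equation}\label{eq:key}
J_k^*\le R_k^2\qquad\text{and}\qquad\|x_k-\bar x_k\|\le c\kappa^mR_k.
\end{equation}
If, in addition,
\begin{equation}\label{eq:prior}
\|x_{l_k}-\bar x_{l_k}\|\le\sqrt\rho^{\,L-T}\bar s,
\end{equation}
then
\begin{equation}\label{eq:main}
\|x_k-\bar x_k\|\le\gamma_1(L,m)\sqrt\rho^{\,L}\bar s+\gamma_2(L,m,z)
+\gamma_3(L,m)\sum_{j\in\bar\Gamma_{k,a}}\|\epsilon_j+o_j\|,
\end{equation}
where
\begin{align*}
\gamma_1(L,m)&=c\kappa^m\sqrt{(m+1)\lmax},\\
\gamma_2(L,m,z)&=c\kappa^m\sqrt{(m+1)d_Lz^2+2m(L+1)\bar\epsilon^2},\\
\gamma_3(L,m)&=\sqrt2\,c\kappa^m.
\end{align*}
These functions are nonnegative and nondecreasing in $m$, their growth in $L$
and $z$ is at most polynomial, and $\gamma_2(L,0,0)=0$.
\end{thm}

The proof is in Appendix~\ref{app:thm}. Inequality~\eqref{eq:main}, with the
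listed properties of the gains, is the main theorem of~\cite{yao}
(inequality~(20) there). It yields the following bound for all times, which is
proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:unif}
Let Assumptions~\ref{as:ctrl}--\ref{as:out} and~\eqref{eq:tune} hold, and let
$\bar m\ge2n_o$ be an integer. Suppose that
\[
q:=\gamma_1(L,\bar m)\sqrt\rho^{\,L}<1,\qquad
\bar s\ge\frac{\gamma_2(L,\bar m,z)+\gamma_3(L,\bar m)L\bar\epsilon}{1-q},\qquad
\|x_0-\bar x_0\|\le\sqrt\rho^{\,L}\bar s.
\]
Then $\|x_k-\bar x_k\|\le\bar s$ for all $k\ge0$, and $|\Gamma_{k,a}|\le2n_o$
for all $k\ge1$.
\end{cor}

\begin{rem}
The choice $\bar m=3n_o$ gives the statement of~\cite[Corollary~1]{yao}. The
theorem in~\cite{yao} specifies the gains only through their properties. The
particular gains built in its proof have orders $\sqrt L$, $L^{3/2}$, and
$\sqrt L$ for fixed $m$ and $z>0$, whereas ours have orders $1$, $\sqrt L$,
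and $1$. Their exponential base in $m$ is at least $1+p_1\|C\|/\eta$, which is
at least $\kappa$. We do not claim that our gains are smaller for every horizon
and every choice of weights.
\end{rem}

\begin{rem}
Under the hypotheses of Corollary~\ref{cor:unif}, inequality~\eqref{eq:key}
gives, for $k\ge L$,
\[
\|x_k-\bar x_k\|\le q\,\|x_{k-L}-\bar x_{k-L}\|
+c\kappa^{2n_o}\Big(d_Lz^2+\sum_{j=k-L}^{k-1}\min\{2\|w_j\|^2,\bar l\}\Big)^{1/2}.
\]
The initial error is therefore forgotten at a geometric rate. This conclusion
is local, because it relies on the assumed bound on $\|x_0-\bar x_0\|$.
\end{rem}

\section{Case study}\label{sec:case}

Take $x_{k+1}=\theta x_k+u_k$ and $y_k=x_k$, with $\theta>1$ and
$\mathbb X=\mathbb R$. Writing $\theta e_j=\eta e_j+(\theta-\eta)e_j$ shows that
\eqref{eq:uoss} holds for every $\eta\in(0,1)$, with $p_0=1$ and
$p_1=\theta-\eta$. Hence $\kappa=\theta/\sqrt\rho$, and the exponential factor
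in Corollary~\ref{cor:unif} with $\bar m=2n_o$ is $(\theta^2/\rho)^{n_o}$.

A factor $\theta^{2n_o}$ cannot be avoided. We use the two-explanation argument
familiar from error correction and secure estimation~\cite{fawzi}. Fix $K>2n_o$
and $\bar x_0=0$, and consider the two trajectories
\[
x_j^\pm=\pm\bar\epsilon\,\theta^{\,j-K+2n_o+1},\qquad j\in\Z_{[0,K]}.
\]
Both have zero input before time $K$. Afterwards they are steered to zero in
one step and measured exactly. Let $\tilde y_j=0$ for $j<K-2n_o$, where
$|x_j^\pm|\le\bar\epsilon$. Let $\tilde y_j=x_j^+$ at the next $n_o$ instants,
and $\tilde y_j=x_j^-$ at the last $n_o$ instants before $K$.

Each trajectory explains these measurements with $n_o$ outliers. Any estimate
of $x_K$ that uses online data only up to time $K-1$ is the same for both, so
it errs by at least $\bar\epsilon\,\theta^{2n_o+1}$ on one of them.
Assumption~\ref{as:bdd} holds with bounds independent of $K$, and the initial
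error tends to zero as $K\to\infty$. On this system, our growth factor
$\theta^2/\rho$ per outlier is thus within a factor $1/\rho$ of the best
possible one.

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of~\cite{yao}, the error of the OORD-MHE is at most a
constant times $\kappa^mR_k$, where $m$ counts the exceptional instants and
$R_k^2$ bounds the cost of the true trajectory. The one-horizon theorem
of~\cite{yao} follows by expanding $R_k$. The uniform bound follows by counting
large residuals and inducting over time.

\begin{thebibliography}{99}

\bibitem{rao}
C.~V. Rao, J.~B. Rawlings, and J.~H. Lee.
Constrained linear state estimation---a moving horizon approach.
\emph{Automatica}, 37(10):1619--1628, 2001.

\bibitem{wolff}
T.~M. Wolff, V.~G. Lopez, and M.~A. M\"uller.
Robust data-driven moving horizon estimation for linear discrete-time systems.
\emph{IEEE Transactions on Automatic Control}, 69(8):5598--5604, 2024.

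\bibitem{willems}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor.
A note on persistency of excitation.
\emph{Systems \& Control Letters}, 54(4):325--329, 2005.

\bibitem{alessandri}
A.~Alessandri and M.~Awawdeh.
Moving-horizon estimation with guaranteed robustness for discrete-time linear
systems and measurements subject to outliers.
\emph{Automatica}, 67:85--93, 2016.

\bibitem{cao}
W.~Cao, C.~Liu, Z.~Lan, S.~E. Li, W.~Pan, and A.~Alessandri.
Robust Bayesian inference for moving horizon estimation.
\emph{Automatica}, 173:112108, 2025.

\bibitem{deniz}
N.~Deniz, G.~Sanchez, F.~Auat Cheein, and L.~Giovanini.
Outlier-robust nonlinear moving horizon estimation using adaptive loss
functions. arXiv:2604.04862, 2026.

\bibitem{kircher}
A.~Kircher, L.~Bako, E.~Blanco, and M.~Benallouch.
An optimization framework for resilient batch estimation in cyber-physical
systems. arXiv:1906.01714, 2019.

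\bibitem{yao}
J.~Yao, Z.~Huang, X.~Li, and X.~Yin.
Online outlier-resilient data-driven moving horizon estimation for linear
discrete-time systems. arXiv:2611.32279, 2026.

\bibitem{sontag}
E.~D. Sontag and Y.~Wang.
Output-to-state stability and detectability of nonlinear systems.
\emph{Systems \& Control Letters}, 29(5):279--290, 1997.

\bibitem{schiller}
J.~D. Schiller, S.~Muntwiler, J.~K\"ohler, M.~N. Zeilinger, and M.~A. M\"uller.
A Lyapunov function for robust stability of moving horizon estimation.
\emph{IEEE Transactions on Automatic Control}, 68(12):7466--7481, 2023.

\bibitem{zhang}
W.~Zhang, M.~S. Branicky, and S.~M. Phillips.
Stability of networked control systems.
\emph{IEEE Control Systems Magazine}, 21(1):84--99, 2001.

\bibitem{depersis}
C.~De~Persis and P.~Tesi.
Input-to-state stabilizing control under denial-of-service.
\emph{IEEE Transactions on Automatic Control}, 60(11):2930--2944, 2015.

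\bibitem{fawzi}
H.~Fawzi, P.~Tabuada, and S.~Diggavi.
Secure estimation and control for cyber-physical systems under adversarial
attacks. \emph{IEEE Transactions on Automatic Control}, 59(6):1454--1467, 2014.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:gap}}\label{app:prop}

Let $\tau=\sqrt\rho$, so that $\eta<\tau<1$. For $j\in\Z_{[0,T]}$, let $v_j$ be
$\tau^{T-j}$ times the right-hand side of~\eqref{eq:uoss}. Then
\[
\tau^{T-j}\|e_j\|\le v_j,\qquad v_0\le pr,\qquad
v_{j+1}=\frac\eta\tau\,v_j+p_1\tau^{T-j-1}\|Ce_j\|.
\]
The last term is always at most $p_1\|C\|v_j/\tau$, so $v_{j+1}\le\kappa v_j$.
When $\|Ce_j\|\le r$, that term is also at most $p_1r\le(1-\eta/\tau)pr$, so
$v_{j+1}\le\max\{v_j,pr\}$. The quantity $\max\{v_j,pr\}$ therefore starts at
$pr$ and increases at most $m$ times, each time by a factor of at most
$\kappa$. Hence $\|e_T\|\le v_T\le p\kappa^mr$. \qed

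\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Write $l=l_k$ and $R=R_k$.

\medskip\noindent
\textbf{Step I}: \emph{The constraints.}
For any feasible point, with $g=(g_0,\dots,g_{N-T})$, define
\[
e_j=x_j-\sum_{i=0}^{N-T}g_i\,x^\off_{j-l+i},\qquad j\in\Z_{[l,k]}.
\]
For $j<k$, the first block of~\eqref{eq:hankel} reads
$u_j=\sum_ig_iu^\off_{j-l+i}$. By linearity of~\eqref{eq:sys},
\[
e_{j+1}=Ae_j,\qquad Ce_j=y_j-\sum_ig_i\,y^\off_{j-l+i}.
\]
Replacing $x^\off$ or $y^\off$ by its noisy record changes these sums by at
most $\bar\epsilon^\off\sum_i|g_i|\le\bar H_\epsilon\|g\|\le z$. The other two
blocks of~\eqref{eq:hankel} thus give
\begin{equation}\label{eq:two}
\|x_j-\hat x_j-e_j-\sigma^x_j\|\le z\quad(l\le j\le k),\qquad
\|Ce_j+w_j-\sigma^y_j\|\le z\quad(l\le j<k).
\end{equation}

\medskip\noindent
\textbf{Step II}: \emph{The optimal cost.}
By Lemma~\ref{lem:rank}, $M_T$ has full row rank. Choose
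\[
g=M_T^\dagger\begin{bmatrix}u_{[l,k-1]}\\x_l\end{bmatrix},\qquad \hat x_j=x_j,
\]
and let~\eqref{eq:hankel} determine $\sigma^x$ and $\sigma^y$. By
Assumption~\ref{as:bdd}, $\hat x_j\in\mathbb X$ and $\|g\|\le G(L)\le\bar g$, so
this point is feasible. It has $e_l=0$, and hence $e_j=0$ throughout the
window. Now~\eqref{eq:two} gives $\|\sigma^x_j\|\le z$ and
$\|\sigma^y_j\|\le\|w_j\|+z$, whence
\[
\min\{\|\sigma_j^y\|^2,\bar l\}\le\min\{2\|w_j\|^2,\bar l\}+2z^2.
\]
Substituting in~\eqref{eq:cost} and using $T\le L$ shows that this point costs
at most $R^2$. Therefore $J_k^*\le R^2$.

\medskip\noindent
\textbf{Step III}: \emph{The error.}
From now on, $e$ refers to the minimizer. At a regular instant no truncation
occurs in~\eqref{eq:cost} or~\eqref{eq:R}, because
$\|\sigma^{y,*}_j\|^2<a\le\bar l$ and $2\|w_j\|^2\le2\bar\epsilon^2\le\bar l$.
Each term of $J_k^*$ and of~\eqref{eq:R} is at most $R^2$, and $d_L\ge2$. It
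follows that:
\begin{itemize}
\item $\sqrt\rho^{\,T}\|\hat x^*_l-\bar x_l\|$ and
$\sqrt\rho^{\,T}\|x_l-\bar x_l\|$ are at most $R/\sqrt{\lmin}$;
\item $z\le R$, and $\|\sigma_j^{x,*}\|\le R/\sqrt{\mu_x}$ for all $j\in\Z_{[l,k]}$;
\item $\|\sigma_j^{y,*}\|\le R$ and
$\|w_j\|+z\le(2\|w_j\|^2+2z^2)^{1/2}\le R$ for $j\in\bar\Gamma_{k,a}$.
\end{itemize}
Inserting these bounds in~\eqref{eq:two} gives
\[
\|x_j-\hat x^*_j-e_j\|\le\Big(1+\frac1{\sqrt{\mu_x}}\Big)R\quad(l\le j\le k),
\qquad \|Ce_j\|\le2R\quad(j\in\bar\Gamma_{k,a}).
\]
In particular,
\[
\sqrt\rho^{\,T}\|e_l\|\le\sqrt\rho^{\,T}\big(\|x_l-\bar x_l\|
+\|\bar x_l-\hat x^*_l\|\big)+\|x_l-\hat x^*_l-e_l\|\le\nu R.
\]
Proposition~\ref{prop:gap}, applied to $e_l,\dots,e_k$ with $r=\nu R$, yields
$\|e_k\|\le p\kappa^m\nu R$. Since $\bar x_k=\hat x_k^*$, we obtain
$\|x_k-\bar x_k\|\le\|e_k\|+\nu R\le c\kappa^mR$, which is~\eqref{eq:key}.

\medskip\noindent
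\textbf{Step IV}: \emph{The gains.}
Under~\eqref{eq:prior}, the first two terms of $R^2$ add up to at most $b$.
Each of the $m$ exceptional instants contributes at most
$\bar l\le b+2(L+1)\bar\epsilon^2$. Hence
\[
R^2\le(m+1)\lmax\rho^L\bar s^2+\big[(m+1)d_Lz^2+2m(L+1)\bar\epsilon^2\big]
+2\sum_{j\in\bar\Gamma_{k,a}}\|w_j\|^2.
\]
Subadditivity of the square root and~\eqref{eq:key} give~\eqref{eq:main}. The
stated properties of the gains can be read from their formulas, since
$\kappa\ge1$. \qed

\section{Proof of Corollary~\ref{cor:unif}}\label{app:cor}

The bound holds at time $0$. Let $k\ge1$, and suppose that it holds at all
earlier times. Then~\eqref{eq:prior} is satisfied: for $k\le L$ by the
hypothesis on $\bar x_0$, and for $k>L$ by the bound at time $k-L$.

Let $n=|\Gamma^o_k|$. Each element of $\Gamma^*_{k,a}$ adds at least $a$ to
$J_k^*$. By~\eqref{eq:key} and~\eqref{eq:tune},
\[
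a\,|\Gamma^*_{k,a}|\le R_k^2\le b+2(L-n)\bar\epsilon^2+n(a+\bar\epsilon^2)
=(n+1)(a-\bar\epsilon^2)<(n+1)a.
\]
Thus $|\Gamma^*_{k,a}|\le n$, and so $|\Gamma_{k,a}|\le2n_o\le\bar m$. The sum
in~\eqref{eq:main} is at most $L\bar\epsilon$, and the gains are nondecreasing
in $m$. Consequently,
\[
\|x_k-\bar x_k\|\le q\bar s+\gamma_2(L,\bar m,z)+\gamma_3(L,\bar m)L\bar\epsilon
\le\bar s,
\]
and the claim follows by induction. \qed

\end{document}
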